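# Approximation Schemes for Parallel Task Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing platform must decide which questions to show each worker when skills and difficulties vary and every worker's time is limited. Bragg, Kolobov, Mausam, and Weld showed that greedy routing attains half of the optimal offline information gain. General submodular methods raise this to $1-1/e$, and their analysis leaves the adaptive problem without a guarantee. This paper gives $(1-\varepsilon)$-approximations for both problems, using only the fact that workers agree on which questions are harder. The offline scheme is deterministic, allows arbitrary priors, and runs in time $g(\varepsilon)\cdot\mathrm{poly}$. The adaptive scheme runs in polynomial time for every horizon and competes with the optimal adaptive policy. It applies to information gain when priors are bounded away from 0 and 1, and to expected accuracy under arbitrary priors. Unless P = NP, there is no fully polynomial scheme, and without a common difficulty order there is no scheme at all.

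## Introduction

When many workers are online at once, a task router has to choose a question for each of them in parallel. Bragg et al. (2014) study this problem in the JOCR model, where each worker answers $T$ questions and all skills and difficulties are known. They observe that expected information gain is monotone submodular, and deduce that greedy assignment is a $1/2$-approximation (their Theorem 3). As they note, continuous greedy improves the ratio to $1-1/e$ (Calinescu et al. 2011). To our knowledge, this is the best guarantee available for their problem.

Submodularity alone cannot go further, since $1-1/e$ is optimal in the value oracle model. It also says little about a router that reacts to the votes it receives, because information gain is not adaptive submodular (their Theorem 4). The model has more structure, however. Accuracy decreases with difficulty, so a vote on an easy question can always imitate a vote on a harder one.

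In this paper we use that structure to determine how well both problems can be approximated. We first show that maximizing information gain is strongly NP-hard (Theorem 1); the hardness result of Bragg et al. concerns a different utility, built for the reduction. We then give a $(1-\varepsilon)$-approximation for offline routing (Theorem 2). Finally, we give a polynomial-time policy within $1-\varepsilon$ of the optimal adaptive policy (Theorem 3). The numbers of workers, questions and rounds are all part of the input. Our running times grow very quickly with $1/\varepsilon$, and we make no empirical claims.

## Problem Definition

There are $n$ binary questions, a fixed pool of $m$ workers, and a horizon $T\le n$. The true answers $A_q\in\{\pm1\}$ are independent, with priors $p_q=\Pr(A_q=1)$. Worker $w$ answers question $q$ correctly with probability $(1+\theta_{qw})/2$, where $\theta_{qw}\in[0,1]$. Votes are independent given the answers. An instance is *ordered* if

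$$\theta_{1w}\ge\theta_{2w}\ge\dots\ge\theta_{nw}\quad\text{for every } w. \tag{1}$$

This holds whenever accuracy is a decreasing function of difficulty, as JOCR assumes. An example is the choice $\theta_{qw}=(1-d_q)^{1/\gamma_w}$ of Bragg et al. We do not need the workers to be ordered by skill.

In each of $T$ rounds, a *policy* gives every worker at most one question that she has not yet answered, and then observes the votes. An *offline assignment* fixes all these choices in advance. Allowing idle workers is harmless: an idle worker can be given any new question, with her vote kept sealed until the policy asks for it.

Inputs are rational. Irrational quantities are computed to polynomially many bits, and we suppress the resulting exponentially small errors.

### Optimization Criteria

Let $h$ be the binary entropy in nats, and let $\varphi$ be either $h$ or $\min(p,1-p)$. If $p_q^*$ is the final belief about $q$, the *gain* of a policy is

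$$\sum_q\big(\varphi(p_q)-\mathbb E\,\varphi(p_q^*)\big).$$

The two choices give *information gain* and *accuracy gain*. Both functions are concave and satisfy

$$0\le\varphi(p)\le2\sqrt{p(1-p)},\qquad|\varphi(p)-\varphi(p')|\le2\sqrt{|p-p'|}. \tag{2}$$

### Teams and Their Loads

A *team* is a set of votes on one question. The *load* of a vote is $\ell_{qw}=\theta_{qw}^2$, and the load of a team is the sum over its votes. A router can *degrade* a vote to any smaller $\theta$ by adding noise. It can also *simulate* a question by drawing its votes from their predictive distribution with private coins.

**Lemma 1.** *Let votes on a question with prior $p$ be requested one at a time, possibly adaptively. Let $L$ be their total load and $p^*$ the final belief.*

*(a) $\mathbb E\big[\sqrt{p^*(1-p^*)}\,\mathbf 1_{L\ge R}\big]\le e^{-R/2}/2$.*

*(b) If $p\in[\kappa,1-\kappa]$, a fixed team has information gain at least $\kappa^2\min(1,L)$.*

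*(c) If $L\le\delta\le1/4$ always, the information gain is $(2p(1-p)+O(\sqrt\delta))\,\mathbb EL$, and $\mathbb E(p^*-p)^4=O(\delta\,\mathbb EL)$.*

*Proof.* Let $p_i$ and $L_i$ be the belief and load after $i$ votes.

(a) A vote of load $\ell$ multiplies the expectation of $\sqrt{p_i(1-p_i)}$ by $\sqrt{1-\ell}\le e^{-\ell/2}$. Hence $\sqrt{p_i(1-p_i)}\,e^{L_i/2}$ is a supermartingale.

(b) Write $X_w\in\{\pm1\}$ for the votes, $Z=\sum\theta_wX_w$, and $v=\operatorname{Var}A\ge2\kappa$. By the Pinsker and Cauchy–Schwarz inequalities, the gain is at least
$$2\operatorname{Var}p^*\ge\frac{\operatorname{Cov}(A,Z)^2}{2\operatorname{Var}Z}\ge\frac{v^2L^2}{2(vL^2+L)}\ge\kappa^2\min(1,L).$$

(c) The martingale $p_i$ has increments of size at most $\sqrt{\ell_i}$. For $Y=\max_i|p_i-p|$, the Burkholder–Davis–Gundy inequality gives $\mathbb EY^2=O(\mathbb EL)$ and $\mathbb EY^4=O(\mathbb EL^2)=O(\delta\,\mathbb EL)$. By Taylor expansion, vote $i$ has conditional gain $2p_{i-1}(1-p_{i-1})\ell_i+O(\ell_i^2)$. The total gain therefore differs from $2p(1-p)\mathbb EL$ by $O(\mathbb E[(Y+\delta)L])$, which is $O(\sqrt\delta\,\mathbb EL)$ by Cauchy–Schwarz. □

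Let $\Pi(p,E)$ be the law of the posterior after observing a team $E$ from prior $p$. With $W_1$ denoting the Wasserstein distance, put
$$\Delta(E,E')=\sup_pW_1\big(\Pi(p,E),\Pi(p,E')\big).$$
By (2), the gains of $E$ and $E'$ differ by at most $2\sqrt{\Delta(E,E')}$.

**Lemma 2.** *(a) If two joint laws of an answer and an observation are within total variation $\tau$, their posterior laws are within $5\tau$ in $W_1$. In particular, $W_1(\Pi(p,E),\Pi(p',E))\le5|p-p'|$.*

*(b) Teams with load vectors $\ell,\ell'$ have $\Delta\le5\|\ell-\ell'\|_1^{1/2}$. An absent vote counts as load 0.*

*(c) Suppose two teams consist of a common part together with votes of load at most $\rho\le1/4$ each, totalling $L$ and $L'$ respectively. Then $\Delta=O(\sqrt\rho+\sqrt{|L-L'|})$. The same holds if the second group of votes is replaced by a sample of $N(AL',L')$.*

*(d) There is a randomized map from outcomes of $E$ to outcomes of $E'$ whose output law is correct to within total variation $\Delta(E,E')$ under either answer.*

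*Proof.* (a) Let $\mu,\mu'$ be the densities of the observation and $u,u'$ the posteriors. Then $\int\mu|u-u'|\le\int|\mu u-\mu'u'|+\int|\mu-\mu'|\le4\tau$. Replacing $\mu$ by $\mu'$ moves the law of $u'$ by at most $\tau$.

(b) Write $\theta=\sin\alpha$ with $\alpha\in[0,\pi/2]$. Given $A$, two corresponding votes have Bhattacharyya coefficient $\beta_w=\cos\frac{\alpha-\alpha'}2$, and
$$1-\beta_w^2\le\sin^2(\alpha-\alpha')\le\sin(\alpha+\alpha')\,|\sin(\alpha-\alpha')|=|\ell_w-\ell'_w|.$$
The squared total variation between the teams is at most $1-\prod\beta_w^2\le\|\ell-\ell'\|_1$. Now apply (a).

(c) We may assume $|L-L'|\le1$. If $L>\rho^{-1/2}$, Lemma 1(a) puts both teams within $O(\sqrt\rho)$ of an observation of $A$ itself. The same bound holds for the Gaussian, whose Bhattacharyya coefficient is $e^{-L'/2}$.

Otherwise, consider half the log-likelihood ratio of the first group, $\sum X_w\operatorname{artanh}\theta_w$. Given $A$, it has mean $AL(1+O(\rho))$, variance $L(1+O(\rho))$, and independent summands of size $O(\sqrt\rho)$. Such a sum is within $O(\sqrt\rho)$ in $W_1$ of the normal law with the same mean and variance (the $L^1$ Berry–Esseen theorem; see Chen, Goldstein, and Shao 2011). It is therefore within $O(\sqrt\rho)$ of $N(AL,L)$, and likewise for the second group. The laws $N(AL,L)$ and $N(AL',L')$ are within $O(\sqrt{|L-L'|})$. The claim follows because the posterior is a Lipschitz function of the log-likelihood ratio.

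(d) Under the uniform prior, couple the outcomes so that their posteriors satisfy $\mathbb E|u-u'|\le\Delta$. Use the conditional law of the second outcome given the first. Given $A=1$, the resulting pair has density $2u$ with respect to the coupling, whereas density $2u'$ would give the correct second marginal. These laws are within total variation $\mathbb E|u-u'|$. The case $A=-1$ is symmetric. □

## Offline Allocation

Throughout this section the objective is information gain. We begin with the limits on what can be achieved. They hold for $T=1$, so they also apply to adaptive routing.

**Theorem 1.** *Let $T=1$ and let all priors be uniform.*

*(a) Maximizing information gain is strongly NP-hard, even if $\theta_{qw}=(1-d_q)^{1/\gamma_w}$ and every $d_q=1/2$. It has no fully polynomial approximation scheme unless P = NP.*

*(b) Without condition (1), it has no polynomial-time approximation scheme unless P = NP.*

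*Proof.* (a) The votes of a team with load $L\le1$ have density $1+g$ with respect to the uniform law. Here $g(x)=\sum_S\prod_{w\in S}\theta_wx_w$, summed over nonempty sets $S$ of even size. The team's gain is
$$\sum_w\Big(\ln2-h\big(\tfrac{1+\theta_w}2\big)\Big)-\mathbb E_{\rm unif}(1+g)\ln(1+g).$$
We have $(1+g)\ln(1+g)=g+g^2/2+O(|g|^3)$, $\mathbb Eg=0$, and $\mathbb Eg^2=(L^2-\sum\ell_w^2)/2+O(L^4)$. Bonami's inequality gives $\|g\|_4^2\le\sum_S3^{|S|}\prod_{w\in S}\ell_w=O(L^2)$, so $\mathbb E|g|^3=O(L^3)$. The gain is thus $\sum_wc_w-L^2/4+O(L^3)$, where $c_w$ depends only on $\theta_w$.

Take an instance of 3-Partition, with $3n$ polynomially bounded integers $a_w\in(B/4,B/2)$ summing to $nB$. Create $n$ identical questions and workers with loads $\tau a_w$, where $\tau=c/(nB)^3$ for a small constant $c$. We may assume that all workers are used. If the integers sent to $q$ sum to $s_q$, the gain is
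$$\sum_wc_w-\frac{\tau^2}4\sum_qs_q^2+O(c\tau^2).$$
The sum $\sum s_q^2$ equals $nB^2$ for a valid partition and is at least $nB^2+2$ otherwise. So an assignment within $\tau^2/8$ of optimal reveals a partition if one exists. The skills $\gamma_w=1/\log_2(1/\theta_w)$ realize these loads, and by Lemma 2(b) it suffices to specify the numbers to $O(\log nB)$ bits.

(b) Consider 3-Dimensional Matching on sets $X,Y,Z$ of size $k$, with every element in at least one and at most a constant number of triples. For some $\alpha>0$, it is NP-hard to distinguish instances with a perfect matching from those with no matching larger than $(1-\alpha)k$ (Petrank 1994).

Create a question for each triple. Each element of $Y\cup Z$ becomes a worker with $\theta=1/2$ on its triples. Each $x\in X$ lying in $t_x$ triples contributes $t_x-1$ workers with $\theta=1$ on those triples. All other entries are 0.

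Without loss, the perfect workers of $x$ occupy distinct triples containing $x$, leaving one free triple for each $x$. The free triples that receive two informative votes form a matching, and two such votes gain strictly more than one. The optimum, which is $O(k)$, therefore differs by $\Omega(k)$ between the two cases. □

Lemmas 1 and 2 describe the gain when the prior is moderate. For a very skewed prior, the gain is almost a capped sum.

**Lemma 3.** *Let $t=\ln(1/p)$ and $D=\sum_w2\theta_w\operatorname{artanh}\theta_w$. As $p\to0$, the gain of a team is $(1+o(1))\,h(p)\min(1,D/t)$, uniformly over teams.*

*Proof.* Assume every $\theta_w<1$, since otherwise the gain is $h(p)$. Note that $h(p)\sim pt$ and $D=\mathrm{KL}(P_+\|P_-)$, where $P_\pm$ is the law of the votes given $A=\pm1$. The gain is at most $h(p)$ and at most $\mathbb E\,\mathrm{KL}(P_A\|P_-)=pD$.

For the lower bound, first take one vote with $\theta=\tanh(z/2)$ and error rate $e=(1-\theta)/2$. By concavity, its gain is
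$$h(e+p\theta)-h(e)\ge p\theta\,h'(e+p\theta)=p\theta\,\psi(z),\qquad\psi(z)=2\operatorname{artanh}\big((1-2p)\tanh\tfrac z2\big).$$
The derivative $\psi'(z)=(1-2p)/(1+4p(1-p)\sinh^2\frac z2)$ is positive and decreasing. Also $\psi(0)=0$, and $\psi(t)\ge t-2$ because $e+p\theta\le2p$ at $z=t$. Hence $\psi(z)\ge(1-2/t)\min(z,t)$.

Now let $Z$ be the log-likelihood ratio of a team with vote vector $X$. The unordered pair $\{X,-X\}$ is independent of $A$, and given this pair the team acts as one vote with $z=|Z|$. Thus $D=\mathbb E[|Z|\tanh(|Z|/2)]$, and the gain is at least
$$(1-2/t)\,p\,\mathbb E\big[\tanh(|Z|/2)\min(|Z|,t)\big].$$
We may compute this expectation under $P_+$, where $Z$ has mean $D$ and variance $\sum4(1-\theta_w^2)\operatorname{artanh}^2\theta_w\le2D$.

If $D\le t/2$, the expectation is at least $D-\mathbb E(|Z-D|-t/2)^+\ge D-D/t$, using $(x-a)^+\le x^2/(4a)$. If $D>t/2$, Chebyshev's inequality gives $Z\ge(1-t^{-1/3})D$ with probability at least $1-4t^{-1/3}$. The expectation is then at least $(1-o(1))\min(D,t)$. □

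Algorithm 1 describes each team by one of boundedly many patterns and solves a linear program over patterns. It then uses the difficulty order to merge fractions of teams into whole ones.

> **Algorithm 1** The offline scheme
> 1. Group the questions into classes by rounded prior.
> 2. For each guess of the optimum's scale and of boundedly many patterns and counts:
>    - solve the pattern LP;
>    - cut its solution into pieces and give each piece a sufficiently easy question;
>    - round the workers by a network flow.
> 3. Return the assignment obtained from the largest LP value.

**Theorem 2.** *For ordered instances with arbitrary priors, a deterministic algorithm finds an assignment with at least $1-\varepsilon$ times the optimal offline information gain. Its running time is $g(\varepsilon)$ times a fixed polynomial in the input length.*

*Proof.* We prove a ratio of $1-O(\varepsilon)$ for small $\varepsilon$. "Bounded" means bounded by a function of $\varepsilon$.

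*Sizes.* By symmetry, assume $0<p_q\le1/2$. Round each prior down to the form $(1+\varepsilon)^{-i}/2$. A team's gain is concave in $p$, vanishes at 0, and is symmetric about $1/2$, so it changes by a factor of at most $1+\varepsilon$. Questions with the same prior form a *class*.

Choose $\kappa$ so that the relative error in Lemma 3 is at most $\varepsilon$ for $p<\kappa$. We define the *size* $z$ of a vote, the value $F_p$ of a multiset of sizes, and a slope $a_p\le h(p)$ as follows.

- For $p\ge\kappa$, let $z=\theta^2$, let $F_p$ be the gain, and let $a_p=2p(1-p)$.
- For $p<\kappa$, let $z=\min(1,2\theta\operatorname{artanh}\theta/\ln(1/p))$, $F_p=h(p)\min(1,\sum z)$, and $a_p=h(p)$.

It suffices to approximate the maximum total value, denoted by $\mathrm{OPT}$. Sizes are nondecreasing in $\theta$, and $F_p$ never decreases when a vote is added or enlarged. By Lemmas 1 and 2, we can choose $\delta$, then $R\ge1$, then $\rho$, all depending only on $\varepsilon$, so that:

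1. $\kappa^2h(p)\min(1,\sum z)\le F_p\le h(p)$.
2. If $\sum z\le2\delta$, then $F_p=(1\pm\varepsilon)a_p\sum z$.
3. If $\sum z\ge R$, then $F_p\ge(1-\varepsilon)h(p)$.
4. $F_p$ changes by at most $\varepsilon\kappa^2\delta h(p)$ if the sizes change by at most $(R+1)\rho$ in total. The same holds if a collection of sizes, each at most $\rho$, is replaced by another such collection whose sum is within $\rho$.

*Patterns.* A team is *light* if $\sum z\le\delta$, and then its pattern is $0$. Otherwise it is *heavy*. If a heavy team has total size above $R$, first shrink it to a total in $[R,R+1]$. Round each size above $\rho$ down to a multiple of $\rho^2$, and round the sum of the other, *small*, sizes down to a multiple of $\rho$. The team's pattern $\sigma$ lists the number $k_j(\sigma)$ of votes with each rounded size $j$, together with the rounded small total $u(\sigma)$. The number $s$ of patterns is bounded.

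Let $v_p(\sigma)$ be the value of the listed sizes together with $u(\sigma)/\rho$ copies of $\rho$. By properties 1, 3 and 4, the pattern of a heavy team keeps a $1-O(\varepsilon)$ fraction of its value and has $v_p(\sigma)\ge\kappa^2\delta h(p)/2$. We allow only heavy patterns satisfying this inequality. By property 4, any team that has the listed sizes and small votes totalling at least $u(\sigma)-\rho$ then has value at least $(1-2\varepsilon)v_p(\sigma)$.

*Guesses.* Guess $V\in[\mathrm{OPT},2\,\mathrm{OPT}]$. There are $O(\log nm)$ candidates, since $F_p$ is subadditive. Call a class *high* if $\kappa^2\delta h(p)>V$, *low* if $h(p)\le\varepsilon^2V/s$, and *middle* otherwise. We have $h(xp)=O(\sqrt x)\,h(p)$ for $x\le1$. So the number of middle classes is bounded, and the sum of $h(p)$ over low classes is $O(\varepsilon V/s)$.

Fix an optimal assignment. By property 1, it has no heavy team in a high class and boundedly many in each middle class.

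The *head* of a middle class consists of its $\lceil s/\varepsilon\rceil$ easiest questions (all of them if it has fewer), and the rest form its *tail*. A high class is all head, and a low class is all tail. In each middle class with a nonempty tail, empty the $s$ least valuable head questions. This loses at most $\varepsilon\,\mathrm{OPT}$ overall.

For every middle class, guess the emptied questions, the patterns of the other head questions, and the number of tail questions with each heavy pattern. The number of guesses is bounded.

*The linear program.* Maximize
$$\sum_q\Big(\sum_{\sigma\ne0}v_{p_q}(\sigma)y_{q\sigma}+a_{p_q}\sum_wz_{qw}x_{q0w}\Big)$$
subject to
$$\sum_\sigma y_{q\sigma}\le1,\qquad0\le x_{q\sigma w}\le y_{q\sigma},\qquad\sum_{q,\sigma}x_{q\sigma w}\le T.$$
For each heavy $\sigma$, require
$$\sum_{w:\ z_{qw}>\rho\text{ rounds to }j}x_{q\sigma w}=k_j(\sigma)y_{q\sigma},\qquad\sum_{w:\ z_{qw}\le\rho}z_{qw}x_{q\sigma w}\ge u(\sigma)y_{q\sigma}.$$
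For the light pattern, require $\sum_wz_{qw}x_{q0w}\le\delta y_{q0}$, and $x_{q0w}=0$ when $z_{qw}>\delta$. Finally, impose the guesses on $y$, with $y=0$ on emptied questions and $y_{q0}=1$ in high classes. For the correct guess, the LP value is at least $(1-O(\varepsilon))\mathrm{OPT}$. We ignore guesses whose LP value is below $V/4$.

*Pieces.* For each tail and each pattern $\sigma$, lay intervals of lengths $y_{q\sigma}$ end to end, easiest question first. Cut the resulting segment into *pieces* of unit length, of which the last may be shorter. A piece that covers length $\alpha$ of $q$'s interval receives an amount $\alpha x_{q\sigma w}/y_{q\sigma}$ of the *item* $(q,w)$, whose size is $z_{qw}$. Each head question that was not emptied is a piece by itself. A piece has LP value at most $h(p)$ and holds at most one unit of each worker.

In low classes, discard the first and last piece of each pattern, losing $O(\varepsilon V)$. Every remaining heavy piece has unit length, because the guessed counts in middle classes are integers.

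We now give each piece its own *host*, a question of its class that is at least as easy as every question contributing to the piece. Head pieces host themselves. In a middle class, the first pieces of the patterns go to the $s$ emptied questions. Among the other pieces, the number that meet the $i$ easiest tail questions is at most the sum of $y_{q\sigma}$ over those questions and all patterns, hence at most $i$. So if these pieces are sorted by their easiest contributor, the $i$th tail question can host the $i$th piece.

*Rounding.* We use the slots of Shmoys and Tardos (1993). A heavy piece has one slot of demand $k_j(\sigma)$ for each rounded size $j$. Its small items, or all the items of a light piece, are sorted by decreasing size and cut into slots of unit amount. Full slots have demand 1, and a final partial slot has capacity 1.

Build a network in which worker $w$ supplies at most $T$ units, at most one unit passes through each (worker, piece) node, and items are arcs from these nodes to the slots. An item of a light piece has profit $a_pz_{qw}$. Our amounts form a feasible fractional flow, so we can find an integral flow with at least the same profit.

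Because the slots are sorted, the total size placed in a piece's unit slots changes by at most the largest size in them. A heavy piece thus receives its listed sizes and a small total of at least $u(\sigma)-\rho$. A light piece receives total size at most $2\delta$.

Send the workers of each piece to its host, where their sizes can only be larger. The resulting assignment is feasible and has at least $1-O(\varepsilon)$ times the LP value. □

## Adaptive (Online) Allocation

From now on, $\mathrm{OPT}$ denotes the gain of an optimal adaptive policy. A policy is *efficient* if it makes its choices in randomized polynomial time.

**Theorem 3.** *Fix $\varepsilon,\kappa>0$ and consider ordered instances with any horizon.*

*(a) For either gain and arbitrary priors, an efficient policy has gain at least $\mathrm{OPT}-\varepsilon n$. In particular, an efficient policy attains $1-2\varepsilon$ times the optimal expected number of correct answers.*

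*(b) If all priors lie in $[\kappa,1-\kappa]$, an efficient policy has information gain at least $(1-\varepsilon)\mathrm{OPT}$.*

The second claim in (a) follows from the first because the optimal expected number of correct answers is at least $n/2$. We prove (a) separately for short and long horizons, and then derive (b).

> **Algorithm 2** The adaptive scheme
> 1. For part (b), either return a direct offline assignment or keep only $O(\mathrm{OPT})$ easy questions.
> 2. If $T<T_0(\varepsilon)$, reduce to boundedly many types and apply dynamic programming.
> 3. Otherwise, compute shallow decision trees for the questions from worker prices, and stagger their starting times.
> 4. Execute the resulting policy by shadowing (Lemma 4).

### Shadowing a Policy

An adaptive policy couples all the questions, so feeding it slightly wrong votes can change its behavior everywhere. We therefore supply it with votes that have exactly the law it expects.

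Let $\pi$ be a policy for a *virtual* instance, and suppose it consults at most $J$ teams on each question. Pair at most $n$ virtual questions with distinct real ones, and simulate the rest. Whenever $\pi$ consults a team $E$, we consult a team $E'$ on the real partner. The choice of $E'$ may depend on $\pi$'s requests so far and on random choices $\omega$ made in advance. The *discrepancy* is the sum of the differences between paired priors, plus the expected sum of $\Delta(E,E')$ over all consultations.

**Lemma 4.** *For every fixed $J$ and $\beta>0$, we can efficiently supply votes to $\pi$ so that its run has exactly the correct law and is independent of $\omega$. If the discrepancy is at most $\beta n$, the real gain is at least $\pi$'s gain on the paired questions minus $6n\sqrt{5^J\beta}$.*

*Proof.* Let $k=\lceil(J/\beta)^2\rceil$. At a consultation, let $p$ be the virtual belief and $p'$ the real one. Make a list consisting of the new real posterior and $k-1$ independent samples from $\Pi(p',E')$. Also draw $k$ independent outcomes of $E$ from their predictive law under $p$. Sort both lists by posterior, breaking ties at random. Give $\pi$ the outcome whose rank equals the rank of the real posterior.

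Given the entire past and $\omega$, this rank is uniform and independent of the second list. The chosen outcome therefore has the predictive law, independently across questions. This proves the first claim.

The expected distance between the two new beliefs equals the expected $W_1$ distance between the empirical laws of the lists. An empirical law of $k$ samples on $[0,1]$ is within $1/(2\sqrt k)$ of its source in expectation. By Lemma 2(a), the expected distance $e_j$ after the $j$th consultation satisfies
$$e_j\le5e_{j-1}+\mathbb E\Delta_j+k^{-1/2}.$$
Summed over questions, $e_0$ totals at most $\beta n$ and $e_J$ at most $2\cdot5^J\beta n$. By (2), a question loses at most $2\sqrt{e_0}+2\sqrt{e_J}$. Cauchy–Schwarz completes the proof. □

### Short Horizons

**Lemma 5.** *Theorem 3(a) holds for every fixed $T$.*

*Proof.* Let $1/\xi$ be a large integer. Call a loss *negligible* if it is at most $n$ times a function of $(\xi,T)$ that tends to 0 with $\xi$. By Lemmas 2(b) and 4 and Cauchy–Schwarz, changing or skipping requests causes negligible loss if the expected total change in load is $O_T(\xi n)$.

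We modify the instance in six steps. At each step the optimum drops negligibly in expectation. In the other direction, a policy for the new instance converts efficiently into one for the old instance with negligible loss, by degrading votes or shadowing. Throughout, $n$ is the original number of questions.

*Step 1: few rows.* Divide the priors into $1/\xi$ intervals of length $\xi$. Within each interval, split the questions, easiest first, into groups of $g=\lceil\xi^2n\rceil$. Give every question the accuracy row $(\theta_{qw})_w$ of the hardest member of its group. At most $G=2/\xi^2$ distinct rows remain, and they are still ordered.

The new question of rank $i$ is at least as easy as the old question of rank $i+g-1$, so it can shadow that question with identical teams. At most $\xi n$ old questions are unpaired, and the discrepancy is at most $\xi n$.

*Step 2: bounded total load.* Let $\Lambda_q=\sum_w\ell_{qw}$. For some $M=\xi^{-2i}$ with $0\le i\le G$, no $\Lambda_q$ lies in $(Mn,Mn/\xi^2]$. Call $q$ *free* if $\Lambda_q>Mn/\xi^2$.

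If free questions exist, reserve each worker independently with probability $\xi/M$ and send her to a uniformly random free question. The load on a free question has mean at least $1/\xi$ and variance at most its mean. By Chebyshev's inequality and Lemma 1(a), its expected final value of $\varphi$ is $O(\xi)$. Remove the free questions and the reserved workers.

Let the *scale* $s_w$ be $w$'s largest load on a remaining question. By (1), the scales of all the original workers sum to at most $Mn$. The reserved workers therefore have expected total scale at most $\xi n$, and skipping them is negligible. Discard workers of scale 0.

*Step 3: few profiles.* Round each ratio $\ell_{qw}/s_w$ down to a multiple of $\xi/M$. This changes the loads of any run by at most $T\xi n$. A worker is now described by her scale and her *profile*, which lists these ratios for the $G$ rows. There are at most $P=(M/\xi+1)^G$ profiles.

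*Step 4: short records.* Color the questions independently and uniformly with $M/\xi$ colors. The *kind* of a question consists of its row and color, so there are at most $K=GM/\xi$ kinds. Impose the stronger rule that no worker answers two questions of the same kind.

To bound the loss, shadow an optimal policy, and skip a request if the policy has already requested that worker for a question of the same color. The virtual run is independent of the colors. So each request is skipped with probability at most $T\xi/M$, and the expected skipped load is at most $T^2\xi n$.

A worker's eligibility now depends only on her *record*, the sequence of kinds she has answered, with blanks for idle rounds.

*Step 5: standard weak workers.* Put $Z=P(K+1)^T$ and $\rho=\xi/Z$. Call a worker *weak* if $s_w\le\rho$. If the weak workers of a profile have total scale $S$, replace them by $\lfloor S/\rho\rfloor$ workers of that profile with scale $\rho$.

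Either population can shadow the other. Workers who are not weak are copied exactly. Weak workers are grouped into *cells* by profile and record, with at most $Z$ cells in any round. In a round, the virtual policy divides the scale of each cell among at most $n+1$ destinations, namely the questions and idleness. Each destination in turn takes real workers from the same cell until the next one would exceed its virtual amount. Real workers who are left over retire. This respects the rule of Step 4.

Define the *deficit* of a cell as the positive part of its virtual scale minus its active real scale. If real workers are left over, each destination falls short by less than $\rho$. If none are left over, the shortfalls sum to at most the deficit. The deficits of the next round sum to the shortfalls of this round, and the initial deficits sum to at most $P\rho$. Hence the total shortfall in any round is at most
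$$P\rho+TZ(n+1)\rho=O(T\xi n).$$
By Lemma 2(c) and Cauchy–Schwarz, the discrepancy is $O_T(\sqrt\xi\,n)$.

*Step 6: finitely many types.* Round the scales above $\rho$ down to multiples of $\xi\rho/M$, and round the priors to multiples of $\xi$. Allow at most $M/(\xi\rho)$ votes on a question in one round. There are at most $Mn/\rho$ workers, so at most $\xi n$ teams in a round exceed this limit. Skipping them adds at most $T\xi n$ to the discrepancy.

*Solving the final instance.* A worker's state consists of her profile, scale and record. A question's state consists of its kind, its prior, and the loads and values of the votes it has received. The number of possible states is bounded in terms of $\xi$ and $T$.

Up to symmetry, a global state is a count of workers and questions in each state. An action specifies, for each question state and each bounded multiset of worker states, how many such questions receive such a team. There are polynomially many global states and actions, and the transition probabilities are computed from multinomial distributions. Backward induction therefore finds an optimal policy in polynomial time. Taking $\xi$ small enough proves the lemma. □

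### Long Horizons

For long horizons, we replace the workers' time limits by prices $c_w\ge0$. The *profit* of a sequential policy for one question is its gain minus the expected price of the workers it asks. The next lemma shows that boundedly many consultations give nearly optimal profit.

**Lemma 6.** *For each $\varepsilon$ there is a $J$ with the following property. Given a question and prices, we can compute in polynomial time at most $J$ disjoint teams, each of load at most 1, and a decision tree over these teams whose profit is within $\varepsilon$ of the best sequential policy. We can also compute the tree's gain and the probability that it asks each worker.*

*Proof.* We obtain error $O(\varepsilon)$, which suffices. Put $R=2\ln(1/\varepsilon)$, $\lambda=\varepsilon^4$, $\rho=\varepsilon^{16}$ and $\eta=\varepsilon^{40}$. Call a worker *weak* if $0<\ell_w\le\rho$ and *strong* if $\ell_w>\rho$.

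*The teams.* Divide the strong workers into levels by load, using intervals of length $\eta$. Keep the $\lceil(R+1)/\rho\rceil$ cheapest workers of each level as singleton teams.

Sort the weak workers by increasing $c_w/\ell_w$ and lay their loads end to end. Whenever $i\lambda$ is at most both $R+1$ and the total weak load, let *block* $i$ be the team of workers lying inside $[(i-1)\lambda,i\lambda]$. Any set of weak workers with load at least $i\lambda$ costs at least as much as blocks $1,\dots,i$ together.

Degrade each weak vote by rounding its odds $(1+\theta)/(1-\theta)$ down to an integer power of $1+\rho/m$. Each block then has load in $[\lambda-3\rho,\lambda]$, and its likelihood ratio takes polynomially many values, with a distribution computable by convolution. The number $J$ of teams is bounded, so backward induction computes the best decision tree and its statistics. It remains to exhibit one good randomized policy over these teams.

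*Truncation.* Let $\pi$ be an optimal sequential policy. Its profit is nonnegative, so its expected cost is at most 1. Stop it when its load reaches $R$, and before its cost would exceed $1/\varepsilon$. By Lemma 1(a) and Markov's inequality, this loses $O(\varepsilon)$. Its load is now at most $R+1$.

*Weak votes from Brownian motion.* Let $Y$ be a Brownian motion with drift $A$. To generate a weak vote, run $Y$ until it has moved by $b=\operatorname{artanh}\theta$, and report the direction. This direction equals $A$ with probability exactly $(1+\theta)/2$.

The time taken has mean $b\theta=\ell+O(\ell^2)$ and, by scaling, second moment $O(\ell^2)$. Thus, given $A$, the elapsed time minus the weak load requested is a martingale of variance $O(\rho R)$ plus a term of size $O(\rho R)$. By Doob's inequality, it ever exceeds $\lambda$ with probability $O(\rho R/\lambda^2)=O(\varepsilon^2)$.

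*Imitating $\pi$.* On $[0,2\lambda]$, use a driftless Brownian motion in place of $Y$. When the clock first passes $(i+1)\lambda$ for some $i\ge1$, check that the weak load requested so far, including the current request, is at least $i\lambda$. If it is not, stop; for the true process $Y$, this requires the deviation just bounded. Otherwise consult block $i$. Use Lemma 2(c,d) to turn its votes into an approximate $N(A\lambda,\lambda)$ increment for the next interval of length $\lambda$, and fill in the path with a Brownian bridge.

When $\pi$ makes its $k$th request in a strong level, consult the $k$th cheapest worker of that level, and convert her vote by Lemma 2(b,d).

Under either answer, the resulting transcript is within total variation
$$O\big(\varepsilon^2+\sqrt\lambda+(R/\lambda)\sqrt\rho+(R/\rho)\sqrt\eta\big)=O(\varepsilon^2)$$
of a true run of $\pi$. By Lemma 2(a), (2), and the concavity of $\varphi$, our gain is at least that of $\pi$ minus $O(\varepsilon)$. On every path we pay at most the price of the requests in the transcript, which is at most $1/\varepsilon$. So our expected cost exceeds that of $\pi$ by $O(\varepsilon)$. □

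**Lemma 7.** *There is a $T_0(\varepsilon)$ such that Theorem 3(a) holds for all $T\ge T_0(\varepsilon)$, even without condition (1).*

*Proof.* Again we obtain error $O(\varepsilon n)$.

*Finding prices.* Start with $c^1=0$. At iteration $k$, apply Lemma 6 to every question with prices $c^k$. Let $U^k$ be the total gain of the trees, and let $u^k_w$ be their expected number of requests to $w$.

An optimal policy induces a sequential policy for each question, obtained by simulating the other questions. These policies together ask each worker at most $T$ times in expectation. Hence
$$c^k\cdot(u^k-T\mathbf 1)\le U^k-\mathrm{OPT}+\varepsilon n.$$
Set $c^{k+1}=(c^k+\alpha(u^k-T\mathbf 1))^+$ with $\alpha=\varepsilon/(mn)$. Since $\|u^k-T\mathbf 1\|^2\le mn^2$,
$$\|c^{k+1}\|^2\le\|c^k\|^2+2\alpha(U^k-\mathrm{OPT}+2\varepsilon n).$$
Run $N=\lceil4n/\alpha\rceil$ iterations, and denote averages by bars. Then
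$$0\le\|c^{N+1}\|^2\le2\alpha N(\bar U-\mathrm{OPT}+2\varepsilon n)\le4\alpha Nn.$$
It follows that $\bar U\ge\mathrm{OPT}-2\varepsilon n$ and $\bar u_w-T\le c^{N+1}_w/(\alpha N)\le1$.

*Scheduling the trees.* Let $B=\lceil J/\varepsilon\rceil$, and form $B+J$ epochs of $\tau=\lfloor T/(B+J)\rfloor$ rounds each. We define a virtual policy, in which every request is served and the questions act independently. A question is ignored with probability $3\varepsilon$. Otherwise it picks one of its $N$ trees and a starting epoch in $\{1,\dots,B\}$ uniformly at random, and then consults one team per epoch. The virtual gain is $(1-3\varepsilon)\bar U$.

The number of requests to a worker in an epoch is a sum of independent indicators. Its mean is at most $(1-3\varepsilon)(T+1)/B$, which is at most $(1-\varepsilon)\tau$ for large $T$.

Shadow this policy. In each epoch, a worker serves all her requests if there are at most $\tau$, and serves none otherwise. By Chebyshev's inequality applied to the other questions, a given request goes unserved with probability at most $1/(\varepsilon^2\tau)$. Teams have load at most 1, so Lemma 2(b) bounds the discrepancy by $5Jn/(\varepsilon\sqrt\tau)$. By Lemma 4, the loss is at most $\varepsilon n$ once $T$ is large enough in terms of $\varepsilon$. □

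Lemmas 5 and 7 together prove Theorem 3(a).

### From Additive to Relative Error

An error of $\varepsilon n$ is too large when there are far more questions than the workers can resolve. We show that $O(\mathrm{OPT})$ easy questions then suffice.

*Proof of Theorem 3(b).* Let $\eta$ be small and put $\delta=\eta^5$. Implicit constants may depend on $\kappa$. Let $H=\{q:\sum_w\ell_{qw}>\delta\}$.

Suppose first that $|H|\le\eta T$. Give every worker all of $H$, together with the $T-|H|$ other questions for which $p_q(1-p_q)\ell_{qw}$ is largest. No policy gains more on $H$. Outside $H$, Lemma 1(c) shows that the gain of any policy is $1+O(\sqrt\delta)$ times the expected sum of $2p_q(1-p_q)\ell_{qw}$ over its requests. Our assignment therefore gains at least $(1-O(\eta))\mathrm{OPT}$.

Now suppose that $|H|>\eta T$. Let $\Phi$ be the maximum of $\sum_q\min(1,L_q)$ over offline assignments, where $L_q$ is the load on $q$. Then $\Phi\ge\delta\eta T$, and $\mathrm{OPT}\ge\kappa^2\Phi$ by Lemma 1(b). Greedy maximization of a monotone submodular function over a matroid is a $1/2$-approximation (Fisher, Nemhauser, and Wolsey 1978), so we can compute $\hat\Phi\in[\Phi/2,\Phi]$. Put
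$$N_0=\lceil2\hat\Phi/\delta\rceil+T,\qquad N=\lceil2N_0/\eta\rceil.$$

Divide the priors into intervals of length $\eta$, and keep only the $N$ easiest questions of each interval. This keeps $O_\eta(\mathrm{OPT})$ questions, so part (a) can solve the kept instance to within $\eta\,\mathrm{OPT}$. It remains to show that the kept instance has optimum at least $(1-O(\eta))\mathrm{OPT}$.

We run an optimal policy $\pi$ on a virtual copy of the full instance, always supplying votes with the correct law. In each interval that lost questions, choose $2N_0$ kept questions uniformly at random as *hosts*. Call half of them *shared* and half *private*. The virtual copies of hosts are simulated, and all other kept questions are asked as $\pi$ directs. The law of the virtual run does not depend on the choice of hosts, so simulating them loses at most $\eta\,\mathrm{OPT}$ in expectation.

For a deleted question $q$, list its requests in time order, breaking ties within a round by worker index. Its *early* requests are the longest prefix with load at most $\delta$, and the others are *late*. The requests of any run form a feasible assignment. Hence the total early load is always at most $\Phi$, and at most $\Phi/\delta$ deleted questions have late requests.

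*Early requests.* Give $\pi$ a simulated vote. Send the worker to a shared host in the same interval that she has not answered and whose load is below $\delta$, degrading her vote to $\theta_{qw}$. Such a host exists because $N_0\ge\Phi/\delta+T$.

Each shared host ends with load at most $2\delta$. Lemma 1(c) applies both to the shared hosts and to the early requests. The hosts therefore recover the gain of the early requests, up to a loss of $O(\eta+\sqrt\delta)\Phi$.

*Late requests.* Let $p'$ be the virtual belief about $q$ when its late requests begin. Early votes are simulated, so $p'$ is available even in the middle of a round. If $|p'-p_q|>\eta$, simulate the rest of $q$. By the fourth-moment bound in Lemma 1(c), the expected number of such questions is $O(\delta\Phi/\eta^4)=O(\eta\Phi)$.

Otherwise take an unused private host in the same interval. Its prior $p$ satisfies $|p-p'|\le2\eta$, so $p'=(1-r)p+re$ for some $e\in\{0,1\}$ and $r\le2\eta/\kappa$. With probability $r$, set the virtual answer to $2e-1$ and generate its votes privately. With probability $1-r$, identify the virtual answer with the host's answer, and send all late requests to the host with degraded accuracy. The virtual answer then equals $+1$ with probability exactly $p'$.

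Condition on the virtual run so far and on the choice of hosts. The rest of the run is the output of a channel whose input is the virtual answer. Let $I(x)$ be the mutual information of this channel under prior $x$. The virtual gain from the late requests is $I(p')$, and the host gains at least $(1-r)I(p)$.

We can also write $p=(1-r')p'+r'e'$ with $e'\in\{0,1\}$ and $r'\le2\eta/\kappa$. Since $I$ is concave and nonnegative, $I(p)\ge(1-r')I(p')$. The host thus recovers a $1-O(\eta)$ fraction of the late gain.

In every round, each real worker replaces at most one virtual request, and she never repeats a question. The total loss is $O(\eta)(\mathrm{OPT}+\Phi)=O(\eta)\,\mathrm{OPT}$, as required. □

## Related Work

The model, the information gain objective and the $1/2$ bound are due to Bragg et al. (2014), who build on the submodularity theorem of Krause and Guestrin (2005). Tarable et al. (2016) obtain the same ratios, $1/2$ and $1-1/e$, for a closely related assignment problem. For $T=1$, routing is a submodular welfare problem. Feige and Vondrák (2010) improve slightly on $1-1/e$ for such problems when demand queries are available, and Kell and Sun (2021) give curvature-dependent bounds for concave-additive valuations. These results do not give an approximation scheme for routing.

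For adaptive crowdsourcing, Hu and Frazier (2016) derive a Lagrangian upper bound and a heuristic index policy with homogeneous workers. Lemma 7 uses the same kind of relaxation, which comes from weakly coupled dynamic programming (Adelman and Mersereau 2008). Khetan and Oh (2016) characterize the scaling between budget and accuracy for adaptive schemes. Chen et al. (2015) analyze greedy information maximization when tests are chosen one at a time.

Several of our tools are borrowed:

- Patterns of large and small items are standard in scheduling schemes (Epstein and Sgall 2004), and the slot rounding is that of Shmoys and Tardos (1993).
- Shifting work to easier questions adapts linear grouping (Fernandez de la Vega and Lueker 1981).
- Step 4 of Lemma 5 is a form of color-coding (Alon, Yuster, and Zwick 1995).
- Lemma 6 uses a Skorokhod-type embedding. It is in the spirit of the block-adaptive policies of Bhalgat, Goel, and Khanna (2011) and Fu, Li, and Xu (2018), which control a single process.
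- Normal approximation of the value of information appears in Heckerman, Horvitz, and Middleton (1991), and Lemma 2(d) belongs to the Blackwell–Le Cam theory of comparing experiments.
- The price iteration is the dual subgradient method with primal averaging (Nedić and Ozdaglar 2009).

## Conclusions and Future Work

A common difficulty order makes parallel task routing much easier to approximate than general submodular allocation. Offline information gain has an efficient approximation scheme, adaptive routing has a polynomial-time scheme for every horizon, and a fully polynomial scheme for information gain would imply P = NP.

Three questions remain open. Our relative guarantee for adaptive information gain needs priors bounded away from 0 and 1; for arbitrary priors we prove only the additive bound. We assume a fixed pool and known parameters, so unpredictable departures and learned skills are not covered. Finally, a practical router with a comparable guarantee would need a far milder dependence on $\varepsilon$.
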